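\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Vl}{\underline{V}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Local minima of the distortion measure of a Self Organizing Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule
\begin{abstract}
Rynkiewicz proved that the maps which almost minimize the empirical distortion of a Self Organizing Map are consistent. We determine how far global minimization can be weakened in this result. With $n$ observations, maps which are optimal in a ball of radius $r_n\gg\log n/n$ accumulate, among maps in general position, only at critical points of the theoretical distortion. The order $\log n/n$ is optimal for every continuous density, for the usual strings and grids in dimension $d\geq2$ with slightly more than $d$ units. For these maps the local minima become dense in an open set which is the same for all positive densities. Moreover, with $N$ units, the number of locally optimal classifications is of exact order $n^{dN}$, a fixed proportion of all the Voronoi classifications of the sample. For a string of three centroids on the uniform segment, the proportion tends to $(48\log\frac32-15)/25$, about $17.8\%$.
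\end{abstract}
\hrule
\paragraph*{keywords} Self Organizing Map, distortion measure, local minima, consistency, lower bound, Voronoi tessellation, rigidity.

\section{Introduction}

For a finite sample, the SOM algorithm is locally a stochastic gradient descent of the empirical distortion. For a continuous distribution it is not a gradient descent (Erwin et al.\ \cite{Erwin}). The difference comes from the jumps which occur when an observation changes Voronoi cell. Cottrell, Fort and Pag\`es \cite[Section 6.1]{Cottrell} noted that the analysis of these singularities remained to be done. Rynkiewicz \cite{Ryn} proved that the almost minimizers of the empirical distortion, among maps with separated centroids, are strongly consistent in spite of the jumps. He also computed the gradient of the theoretical distortion, and observed in simulations with three centroids that the empirical minimum lies on a discontinuity.

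This consistency theorem requires a global optimization, which is done in \cite{Ryn} by exhaustive search. It is natural to ask what remains of it for a local search. For smooth losses little is lost: under non-degeneracy assumptions, empirical and theoretical critical points correspond one to one (Mei et al.\ \cite{Mei}). For non-smooth losses sampling can create shallow minima (see Jin et al.\ \cite{Jin}). The closest counting results that we know concern other models. Auer et al.\ \cite{Auer} obtain many local minima for a single neuron with specially designed data. Wang, D\'iaz and Jiang \cite{Wang} count sharp spurious minima of a non-smooth risk with random data, in a tube of width of order $n^{-1/2}$. We know of no earlier result on the number or the width of the local minima of the SOM distortion for a random sample.

In this paper we first show that optimality in a ball of radius much larger than $\log n/n$ is enough for convergence to the critical points of the theoretical distortion. Then we prove the matching lower bound, which is our main result (Theorem \ref{main}). We construct maps which cannot move in any direction without sending some border points to a more expensive cell. Around such a map, whatever the positive density, the empirical distortion has minima of radius of order $\log n/n$, and the number of locally optimal classifications has the largest possible order. The centroids of these maps can all lie in an arbitrarily small ball, so local optimality gives no guarantee on the quantization. Last, we count the local minima in the three-centroid example of \cite{Ryn}.

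\section{Distortion measure and local minima}

The observations $\omega_1,\omega_2,\dots$ are i.i.d.\ with law $P$, which has a continuous density $f$ on $[0,1]^d$. The empirical measure is $P_n$ and the Lebesgue measure is $\lambda$. The set of units $I\subset\mathbb Z^e$ is finite, and the neighborhood function $\Lambda:I-I\to[0,1]$ is even, with $\Lambda(0)=1$. We put $p=d|I|$. Constants may depend on $d,I,\Lambda,f$, but never on $n$.

\begin{definition}
A map is a point $x=(x_i)_{i\in I}$ of $([0,1]^d)^I\subset\R^p$, and $B(x,r)$ is the set of maps at Euclidean distance less than $r$ from $x$. We denote by $\X$ the open set of maps whose centroids are distinct and lie in $(0,1)^d$, and by $D_I\subset\X$ the dense open set where any two centroids differ in every coordinate.
\end{definition}

\begin{definition}
The winner $\iota_x(\omega)$ is the unit whose centroid is nearest to $\omega$, ties being broken by the lexicographic order. The cell of unit $i$ is $C_i(x)=\{\omega:\iota_x(\omega)=i\}$. Put
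\[
q_i(x,\omega)=\frac12\sum_{j\in I}\Lambda(i-j)\|x_j-\omega\|^2,\qquad g_x(\omega)=q_{\iota_x(\omega)}(x,\omega).
\]
The theoretical and empirical distortions are $V(x)=\int g_x\,dP$ and $V_n(x)=\int g_x\,dP_n$. The mean field of the SOM algorithm is
\[
h(x)=\Big(\int\Lambda(\iota_x(\omega)-j)(x_j-\omega)\,dP(\omega)\Big)_{j\in I},
\]
and $h_n$ is defined in the same way with $P_n$.
\end{definition}

The equilibria of the algorithm are the zeros of $h$, or of $h_n$ for a finite sample. Note that $\|h_n\|\leq\sqrt p$. The bisector of $x_i$ and $x_k$ is the zero set of the affine function
\[
\omega\mapsto\phi_{ik}(x,\omega)=\tfrac12\big(\|x_i-\omega\|^2-\|x_k-\omega\|^2\big).
\]
Theorem 4.2 of \cite{Ryn}, which rests on a lemma of Fort and Pag\`es \cite{Fort}, states that $V$ is continuously differentiable on $D_I$, with
\begin{equation}\label{grad}
\nabla V(x)=h(x)+\sum_{\{i,k\}}\int_{\bar C_i(x)\cap\bar C_k(x)}(q_k-q_i)\,\nabla_x\phi_{ik}\,\frac{f}{\|x_i-x_k\|}\,d\lambda_{d-1}.
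\end{equation}
The sum is over unordered pairs of distinct units, and $\lambda_{d-1}$ is the surface measure.

Because of the jumps, an infimum of $V_n$ need not be attained. We therefore consider limits of minimizing sequences.

\begin{definition}
Let $\Vl(x)=\lim_{\rho\downarrow0}\inf_{B(x,\rho)}V_n$ be the lower semicontinuous envelope of $V_n$. A map $x$ is an $r$-minimum if $\Vl(x)\leq V_n(y)$ for all $y\in B(x,r)$. It is a local minimum if this holds for some $r>0$. We denote by $M_n(O,r)$ the largest number of $r$-minima in a set $O$ whose mutual distances are at least $r$.
\end{definition}

\begin{definition}
The classification induced by a map $y$ is $(\iota_y(\omega_1),\dots,\iota_y(\omega_n))$. A classification is locally optimal in $O$ if it is induced by all the terms of a sequence $y^k\to x$, where $x\in O$ is a local minimum and $V_n(y^k)\to\Vl(x)$.
\end{definition}

A classification is determined by the signs of the $O(n)$ quadratic polynomials $\phi_{ik}(\cdot,\omega_u)$. For fixed $p$, a family of $s$ quadratic polynomials on $\R^p$ takes $O(s^p)$ sign vectors in $\{-,0,+\}^s$ (Pollack and Roy \cite{Pollack}). Hence, as in Inaba et al.\ \cite{Inaba},
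\begin{equation}\label{total}
\text{the total number of classifications is }O(n^p).
\end{equation}

\section{Consistency of the wide local minima}

\subsection{Observations close to a bisector}

For $\rho>0$ let
\[
T(x,\rho)=\big\{\omega\in[0,1]^d:\ |\phi_{ik}(x,\omega)|\leq2\sqrt d\,\rho\ \text{ for some }i\neq k\big\}.
\]

\begin{lemma}\label{tube}
Let $K\subset\X$ be compact. There is a constant $C_1$ such that, for all $x\in K$, $\rho>0$ and all maps $y$ with $\|y-x\|\leq\rho$:
\begin{enumerate}
\item $P(T(x,\rho))\leq C_1\rho$;
\item $\iota_y=\iota_x$ outside $T(x,\rho)$, and $|g_y-g_x|\leq C_1(\rho+\mathbf 1_{T(x,\rho)})$;
\item if $d\geq2$, then $\lambda\{z\in K:\omega\in T(z,\rho)\}\leq C_1\rho$ for every $\omega$.
\end{enumerate}
Moreover $h$ is continuous on $K$, and $\sup_K\|h_n-h\|\to0$ almost surely.
\end{lemma}

\paragraph{Proof}
The norm of $\nabla_\omega\phi_{ik}=x_k-x_i$ is bounded below on $K$. So $T(x,\rho)$ is contained in finitely many slabs of width $O(\rho)$, and 1 follows since $f$ is bounded. As $\|\nabla_x\phi_{ik}\|\leq2\sqrt d$, no $\phi_{ik}$ changes sign between $x$ and $y$ when $\omega\notin T(x,\rho)$. The $q_i$ are bounded and Lipschitz, which gives 2. For 3, fix all the centroids but $z_i$. The condition on $\phi_{ik}$ confines $\|z_i-\omega\|^2$ to a subinterval of $[0,d]$ of length $O(\rho)$. The corresponding shell has volume $O(\rho)$, because $u\mapsto u^{d/2}$ is Lipschitz on $[0,d]$.

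The integrand of $h$ satisfies a bound of the same form as 2. Hence $h$ is Lipschitz on $K$. Apply the strong law of large numbers to $h_n(z)$ and $P_n(T(z,\rho))$, for $z$ in a finite $\rho$-net of $K$. This gives $\limsup_n\sup_K\|h_n-h\|=O(\rho)$, and $\rho$ is arbitrary. $\blacksquare$

\subsection{Consistency}

\begin{theorem}\label{upper}
Let $K\subset D_I$ be a compact set on which $\nabla V$ does not vanish. There are $c,C,r_0>0$ such that, for all $n$ and $0<r\leq r_0$, the (outer) expectation of $M_n$ satisfies
\begin{equation}\label{up}
\mathbb E\,M_n(K,r)\leq C\,r^{-p}e^{-cnr}.
\end{equation}
In particular, for some $\theta'>0$, almost surely $K$ contains no $(\theta'\log n/n)$-minimum for large $n$. If $nr_n/\log n\to\infty$, then almost surely every accumulation point in $D_I$ of $r_n$-minima of $V_n$ is a critical point of $V$.
\end{theorem}

\paragraph{Proof}
Let $4\gamma=\min_K\|\nabla V\|$. For $z\in K$ put $z'=z-\frac r2\nabla V(z)/\|\nabla V(z)\|$. The gradient is uniformly continuous near $K$, so $V(z')-V(z)\leq-\gamma r$ if $r_0\leq1$ is small enough. Choose $0<\varepsilon<1/2$ with $C_1(1+C_1)\varepsilon\leq\gamma/2$, and set
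\[
Y_z=g_{z'}-g_z+C_1\big(\varepsilon r+\mathbf 1_{T(z,\varepsilon r)}\big).
\]
By Lemma \ref{tube}, $\int Y_z\,dP\leq-\gamma r/2$ and $|Y_z|\leq2C_1(r+\mathbf 1_{T(z,r)})$. Thus $Y_z$ is bounded and has variance $O(r)$, uniformly in $z$. By Bernstein's inequality, the event $\{\int Y_z\,dP_n\geq0\}$ has probability at most $e^{-cnr}$.

For all $y\in B(z,\varepsilon r)$ we have $V_n(y)\geq V_n(z')-\int Y_z\,dP_n$. Outside the above event, every $x\in B(z,\varepsilon r)$ therefore satisfies $\Vl(x)>V_n(z')$ and $\|z'-x\|<r$, and is not an $r$-minimum. Now $K$ is covered by $O(r^{-p})$ balls $B(z,\varepsilon r)$ with $z\in K$, each of diameter less than $r$. This proves (\ref{up}).

For $r=\theta'\log n/n$ with $\theta'=(p+2)/c$, the bound is summable and the Borel--Cantelli lemma applies. The last statement follows, because an $r$-minimum is an $r'$-minimum for $r'<r$, and the non-critical points of $D_I$ are covered by the interiors of countably many such sets $K$. $\blacksquare$

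\medskip
Without neighbors ($k$-means), no condition on the radius is needed. In that case $V_n$ is a minimum of quadratic functions, so a local minimum is a zero of $h_n$, and $h_n\to h=\nabla V$. We now show that neighbors change this completely.

\section{Inconsistency of the narrow local minima}

We assume $d\geq2$, except in Section \ref{example}.

\subsection{Pinned maps and locked maps}

\begin{definition}
A stop of $x\in\X$ is a point $w\in(0,1)^d$ with $f(w)>0$ which has exactly two nearest centroids $x_i,x_k$, and for which $q_i(x,w)<q_k(x,w)$. Its normal is $a(w)=\nabla_x\phi_{ik}(x,w)$, so that
\[
\ip{a(w)}{v}=\ip{x_i-w}{v_i}-\ip{x_k-w}{v_k}\qquad(v\in\R^p).
\]
The map $x$ is locked if for every $v\neq0$ there is a stop with $\ip{a(w)}{v}>0$. It is pinned if for every $v\neq0$ either there is such a stop or $\ip{h(x)}{v}>0$.
\end{definition}

The inequality $\ip{a(w)}{v}>0$ means that a move in the direction $v$ gives $w$ to the more expensive of its two units. A locked map is pinned. Whether a map is locked depends on $f$ only through the set $\{f>0\}$.

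\begin{lemma}\label{local}
Let $x^0$ be pinned. There are $\gamma,\eta\in(0,1)$, a closed ball $K\subset\X$ centered at $x^0$, stops $w_1,\dots,w_m$ of $x^0$ with units $(i_t,k_t)$ and normals $a_t$, and disjoint closed balls $B_t\subset(0,1)^d$ centered at $w_t$, with the following properties.
\begin{enumerate}
\item For all $v$, $\max\{\ip{h(x^0)}{v},\ip{a_1}{v},\dots,\ip{a_m}{v}\}\geq3\gamma\|v\|$. If $x^0$ is locked, the first term can be omitted.
\item For $x\in K$ and $\omega\in B_t$, the centroids $x_{i_t}$ and $x_{k_t}$ are strictly nearer to $\omega$ than all the others, and
\[
f(\omega)\geq\eta,\qquad (q_{k_t}-q_{i_t})(x,\omega)\geq\eta,\qquad\|\nabla_x\phi_{i_tk_t}(x,\omega)-a_t\|\leq\gamma.
\]
\item For $x\in K$, $\|h(x)-h(x^0)\|\leq\gamma$, and the bisector of $x_{i_t}$ and $x_{k_t}$ meets the ball concentric with $B_t$ of half its radius.
\end{enumerate}
The sets of pinned maps and of locked maps are open.
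\end{lemma}

\paragraph{Proof}
The open half-spaces in the definition cover the unit sphere of $\R^p$, and a finite subcover gives 1. Properties 2 and 3 follow by continuity, choosing first the $B_t$ and then $K$. Every $x\in K$ has a stop in each $B_t$ whose normal is within $\gamma$ of $a_t$. With 1 and 3, this proves openness. $\blacksquare$

\medskip
Formula (\ref{grad}) provides a first source of pinned maps.

\begin{proposition}\label{critical}
If $x\in D_I$ is a critical point of $V$ and the normals of its stops span $\R^p$, then $x$ is pinned.
\end{proposition}

\paragraph{Proof}
Let $v\neq0$ satisfy $\ip{a(w)}{v}\leq0$ for all stops. The inequality is strict for one stop, hence on an open piece of a bisector. Up to a null set, only stops contribute to the integrals in (\ref{grad}), each by a positive multiple of its normal. So $0=\ip{\nabla V(x)}{v}<\ip{h(x)}{v}$. $\blacksquare$

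\subsection{A lower bound for the number of minima}

The next bound has the same form as (\ref{up}). As in the law of Erd\H{o}s and R\'enyi \cite{Erdos}, the scale $\log n/n$ comes from giving an event of probability $e^{-Cnr}$ polynomially many chances to occur.

\begin{theorem}\label{lower}
Let $x^0$ be pinned. There are $C,\theta>0$ and, for each neighborhood $O$ of $x^0$, a constant $c>0$ with the following property. If $1/n\leq r_n\leq\theta\log n/n$ for large $n$, then almost surely, for large $n$,
\begin{equation}\label{low}
M_n(O,r_n)\geq c\,r_n^{-p}e^{-Cnr_n}.
\end{equation}
If $x^0$ is locked, then almost surely, for large $n$, at least $cn^p$ classifications are locally optimal in $O$.
\end{theorem}

\paragraph{Proof}
We use the objects of Lemma \ref{local}, and the constant $C_1$ of Lemma \ref{tube} for the ball $K$. Let $O'$ be a ball centered at $x^0$ whose closure lies in the interior of $O\cap K$. Write $r=r_n$. We take $n$ so large that the closed $2r$-neighborhood of $O'$ lies in $O\cap K$. Put
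\[
A=(2\sqrt p+1)/\eta,\qquad\ell=\lceil Anr\rceil\leq(A+1)nr,
\]
and, for $x\in O'$,
\[
S_t(x)=\{\omega\in B_t:\ -\gamma r<\phi_{i_tk_t}(x,\omega)<0\}\subset T(x,2r).
\]
We say that $x\in O'$ is \emph{good} if each $S_t(x)$ contains exactly $\ell$ observations and the rest of $T(x,2r)$ contains none.

\emph{Step 1: there are many good maps.} By 2 and 3 of Lemma \ref{local}, there is $c_1\in(0,1)$ such that $P(S_t(x))\geq c_1r$ for small $r$. For large $n$ we have $m\ell\leq n/2$ and $2C_1r\leq1/2$. The probability that a given $x$ is good is then at least
\[
\frac{n!}{(\ell!)^m(n-m\ell)!}(c_1r)^{m\ell}(1-2C_1r)^n\geq\Big(\frac{c_1nr}{2\ell}\Big)^{m\ell}e^{-4C_1nr}\geq e^{-Cnr},
\]
where $C=4C_1+m(A+1)\log(2(A+1)/c_1)$ does not depend on $O$. Let $Z$ be the volume of the set of good maps, and $z_n=\frac12\lambda(O')e^{-Cnr}$. By Fubini's theorem $\mathbb EZ\geq2z_n$.

Replacing one observation $\omega$ by $\omega'$ can change the status of $x$ only if $\omega$ or $\omega'$ belongs to $T(x,2r)$. By 3 of Lemma \ref{tube}, this changes $Z$ by at most $4C_1r$. The bounded differences inequality \cite{McDiarmid} gives
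\[
\mathbb P(Z\leq z_n)\leq\exp\Big(-\frac{2z_n^2}{n(4C_1r)^2}\Big).
\]
Take $\theta=1/(4C)$. Then $e^{-2Cnr}\geq n^{-1/2}$ and $nr^2\leq\theta^2(\log n)^2/n$. The bound is at most $\exp(-c'\sqrt n/(\log n)^2)$ for some $c'>0$, which is summable. So almost surely, for large $n$, we have $Z>z_n$ and, by Lemma \ref{tube}, $\sup_K\|h_n-h\|\leq\gamma$. We assume both from now on.

\emph{Step 2: there is an $r$-minimum near each good map.} Let $x$ be good, and let $\nu_x(y)$ be the number of observations whose winners for $x$ and for $y$ differ. The function
\[
Q(y)=\int q_{\iota_x(\omega)}(y,\omega)\,dP_n(\omega)
\]
is convex, with $Q(x)=V_n(x)$ and $\nabla Q(x)=h_n(x)$. Suppose that $\|y-x\|\leq2r$. An observation which changes winner lies in $T(x,2r)$, hence in some $S_t(x)$. It passes from $i_t$ to $k_t$, which costs at least $\eta/n$. Therefore
\begin{equation}\label{jump}
V_n(y)-V_n(x)\geq\ip{h_n(x)}{y-x}+\eta\,\nu_x(y)/n.
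\end{equation}
By the choice of $A$,
\begin{equation}\label{many}
\|y-x\|\leq2r\ \text{ and }\ \nu_x(y)\geq\ell\quad\Longrightarrow\quad V_n(y)\geq V_n(x)+r.
\end{equation}
Next, for any $y\in K$ and any $t$,
\begin{equation}\label{cross}
\|y-x\|\geq r\ \text{ and }\ \ip{a_t}{y-x}\geq3\gamma\|y-x\|\quad\Longrightarrow\quad\nu_x(y)\geq\ell.
\end{equation}
Indeed, for $\omega\in S_t(x)$, integration along $[x,y]$ gives $\phi_{i_tk_t}(y,\omega)>-\gamma r+2\gamma\|y-x\|>0$.

Now let $r\leq\|y-x\|\leq2r$, and apply 1 of Lemma \ref{local} to $v=y-x$. If the maximum is reached by some $a_t$, then (\ref{cross}) and (\ref{many}) give $V_n(y)>V_n(x)$. Otherwise $\ip{h_n(x)}{v}\geq\gamma\|v\|$, and (\ref{jump}) gives the same conclusion. Let $x'$ minimize $\Vl$ on the closed ball of center $x$ and radius $r$. Then $\Vl(x')\leq V_n(y)$ for all $y\in B(x,2r)$, and so $x'$ is an $r$-minimum in $O$.

\emph{Step 3: counting.} Take a largest family of $r$-minima in $O$ with mutual distances at least $r$. By Step 2, each good map is within $2r$ of one of them. So $M_n(O,r)$ balls of radius $2r$ cover a set of volume greater than $z_n$. This is (\ref{low}).

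Suppose finally that $x^0$ is locked, and take $r=1/n$. For a good $x$, choose $y^k\to x'$ with $V_n(y^k)\to\Vl(x')\leq V_n(x)$. After extraction, all the $y^k$ induce the same classification $\pi(x)$, which is locally optimal in $O$. By (\ref{many}), $\pi(x)$ differs from the classification induced by $x$ on fewer than $\ell$ observations. Let $\tilde x$ be good with $\|\tilde x-x\|\geq3r$. Then $\pi(\tilde x)$ is induced by a map of $K$ at distance at least $r$ from $x$. Since $x^0$ is locked, (\ref{cross}) applies for some $t$, and $\pi(\tilde x)$ differs from the classification induced by $x$ on at least $\ell$ observations. Hence $\pi(\tilde x)\neq\pi(x)$. Here $z_n$ is a positive constant, so the same covering argument gives $cn^p$ good maps with mutual distances at least $3/n$, after decreasing $c$. $\blacksquare$

\subsection{Construction of locked maps}

It remains to prove that locked maps exist. Put $s_i=\sum_{j\in I}\Lambda(i-j)$. We use the following condition, which is checked for strings and grids in Lemma \ref{grids}.

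\begin{definition}
Condition (H) holds if $I$ is the disjoint union of a pair of units, denoted by $+$ and $-$, a non-empty set $I_1$, and a set $I_2$ with $|I_2|\geq d$, and if there are weights $\tau_j\geq0$, $j\in I_2$, such that, with $\mu_i=\sum_{j\in I_2}\Lambda(i-j)\tau_j$,
\[
\mu_i>\max(\mu_+,\mu_-)\quad(i\in I_1),\qquad s_j>\max(s_+,s_-)\quad(j\in I_2).
\]
\end{definition}

\begin{theorem}\label{locked}
Assume (H). There are distinct points $y_i\in\R^d$, $i\in I$, and $R_0>0$, depending only on $d,I,\Lambda$, with the following property. If the ball of center $z$ and radius $\varepsilon R_0$ is contained in $(0,1)^d\cap\{f>0\}$, then $(z+\varepsilon\Theta y_i)_{i\in I}$ is locked for every orthogonal matrix $\Theta$.
\end{theorem}

We place the units $+$ and $-$ on either side of a hyperplane which contains all the others. The proof follows the pattern of the rigidity criterion of Roth and Whiteley \cite{Roth} for tensegrity frameworks: a positive linear relation turns one-sided constraints into equalities, and the equalities leave no motion.

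\paragraph{Proof}
\emph{The configuration.} Write $\R^d=\R^{d-1}\times\R$, and call the last direction vertical. The inequalities of (H) are strict, so we may assume that the $\tau_j$ are positive and distinct. For $j\in I_2$ choose $t_j\in\R^{d-1}$ with $\|t_j\|^2=\tau_j$, in such a way that $0$ is interior to their convex hull. This is possible since $|I_2|\geq d$. For $i\in I_1$ put $t_i=R\,\bar t_i$, where the $\bar t_i\in\R^{d-1}$ are fixed and distinct, one of them is $0$, and $R>0$ is small. Define
\[
y_\pm=(0,\pm R),\qquad y_i=(t_i,0)\quad(i\in I_1\cup I_2).
\]
For $i\in I_1\cup I_2$ let
\[
w_i^\pm=(t_i,\pm\rho_i),\qquad\rho_i=\frac{R^2+\|t_i\|^2}{2R}.
\]
The point $w_i^\pm$ is at distance $\rho_i$ from $y_i$ and from $y_\pm$, and strictly farther from every other centroid.

We compare the two costs at this point as $R\to0$. If $i\in I_2$, then $\rho_i\to\infty$ while the centroids stay bounded, so
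\[
(q_i-q_\pm)(y,w_i^\pm)=\tfrac12(s_i-s_\pm)\rho_i^2+O(\rho_i).
\]
If $i\in I_1$, then $w_i^\pm$ and all the centroids not indexed by $I_2$ tend to $0$, so
\[
(q_i-q_\pm)(y,w_i^\pm)\longrightarrow\tfrac12(\mu_i-\mu_\pm).
\]
Fix $R<\min_{j\in I_2}\|t_j\|$ so small that all these differences are positive. Choose $R_0$ larger than the norms of all the centroids and of all the $w_i^\pm$. A similarity multiplies all the costs by the same factor, and transforms all the normals by the same invertible linear map. So we may argue with $y$ itself, treating as stops all the points of the bisector of $y_\pm$ and $y_i$ which are close to $w_i^\pm$.

\emph{The inequalities are equalities.} Let $v\in\R^p$ satisfy
\begin{equation}\label{ineq}
F_i^\pm(w):=\ip{y_\pm-w}{v_\pm}-\ip{y_i-w}{v_i}\leq0
\end{equation}
at all these stops $w$. We must prove that $v=0$. Let $\Sigma$ be the reflection in $\R^{d-1}\times\{0\}$, and
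\[
u_i=y_+-w_i^+=\Big(-t_i,\ \frac{R^2-\|t_i\|^2}{2R}\Big).
\]
We have $y_--w_i^-=\Sigma u_i$, and the vectors $y_i-w_i^\pm$ are opposite. Thus
\begin{equation}\label{sum}
F_i^+(w_i^+)+F_i^-(w_i^-)=\ip{u_i}{v_++\Sigma v_-}\leq0.
\end{equation}
The only vector $\xi=(\xi',\xi_d)$ with $\ip{u_i}{\xi}\leq0$ for all $i$ is $0$. Indeed, the unit with $t_i=0$ gives $\xi_d\leq0$. For $j\in I_2$ we then get
\[
\ip{t_j}{\xi'}\geq\xi_d\,\frac{R^2-\|t_j\|^2}{2R}\geq0.
\]
This forces $\xi'=0$, and then $\xi_d=0$. In particular the $u_i$ span $\R^d$.

By (\ref{sum}) we obtain $v_-=-\Sigma v_+$, and then $F_i^\pm(w_i^\pm)=0$ by (\ref{ineq}). On the bisector of $y_\pm$ and $y_i$, the affine function $F_i^\pm$ has a local maximum equal to $0$. It therefore vanishes on the whole bisector.

\emph{The equalities leave no motion.} Let $\Sigma_i^\pm$ be the orthogonal reflection which reverses $y_i-y_\pm$. For $w$ on the bisector we have $y_\pm-w=\Sigma_i^\pm(y_i-w)$, so that
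\[
0=F_i^\pm(w)=\ip{y_i-w}{\Sigma_i^\pm v_\pm-v_i}.
\]
These vectors $y_i-w$ span $\R^d$, hence $v_i=\Sigma_i^\pm v_\pm$. Since $\Sigma_i^-=\Sigma\,\Sigma_i^+\Sigma$,
\[
v_i=\Sigma_i^-v_-=-\Sigma\,\Sigma_i^+v_+=-\Sigma v_i .
\]
So $v_i$ is vertical, that is, a multiple of $y_i-w_i^+$. It follows that $v_+=\Sigma_i^+v_i$ is a multiple of $u_i$, for every $i$. The $u_i$ span $\R^d$ and $d\geq2$, so $v_+=0$. Then $v_-=0$ and all the $v_i$ are $0$. $\blacksquare$

\subsection{Strings and grids}

\begin{lemma}\label{grids}
Let $I=\prod_{l=1}^e\{1,\dots,N_l\}$ and $\Lambda(k)=\psi(|k|)$, where $\psi$ is non-increasing and $|\cdot|$ is the Euclidean norm, the sum norm or the maximum norm. Condition (H) holds in the following cases:
\begin{itemize}
\item $e=1$, $|I|\geq d+3$ and $\psi(|I|-3)<\psi(1)$;
\item $e\geq2$, $|I|\geq d+2^e$ and $\psi(N_l-1)<\psi(1)$ for all $l$.
\end{itemize}
\end{lemma}

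This covers Gaussian neighborhoods of any width, and step neighborhoods which do not reach across the map. In the plane, the two-neighbor string with $5$ units and the $3\times3$ grid with $4$ or $8$ neighbors already qualify.

\paragraph{Proof}
We first show that $s$ is minimal exactly at the corners of $I$. Write $i=(i_l,i')$, singling out the coordinate $l$. If $i_l\leq N_l/2$, then
\[
s_{(i_l+1,i')}-s_{(i_l,i')}=\sum_{j'}\big[\Lambda(i_l,i'-j')-\Lambda(N_l-i_l,i'-j')\big]
\]
is a sum of non-negative terms. For $i_l=1$, the term $j'=i'$ is $\psi(1)-\psi(N_l-1)>0$. The claim follows, because $s$ is invariant under the reflections of the box.

Let $e\geq2$; the hypothesis forces $N_l\geq3$. Take for $I_2$ the units which are not corners. Let $i,k$ be two corners which differ in the coordinate $l$, and let $j\in I_2$ be adjacent to $i$ along another coordinate. Then $\Lambda(i-j)=\psi(1)>\psi(N_l-1)\geq\Lambda(k-j)$. So the linear forms $\tau\mapsto\mu_i$ attached to the corners are distinct, and they take distinct values for some positive $\tau$. Take for $+$ and $-$ the two corners with the smallest values, and for $I_1$ the other corners.

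Let $e=1$ and $N=|I|$. Take for $+$ and $-$ the units $1$ and $N$, and let $I_1=\{2\}$, $I_2=\{3,\dots,N-1\}$. With $\tau_3=2$ and all the other weights equal to $1$,
\[
\mu_2-\mu_1=2\psi(1)-\psi(2)-\psi(N-2)>0,\qquad\mu_2-\mu_N=\psi(1)-\psi(N-3)>0.\quad\blacksquare
\]

For strings, the required number of units is within one of the smallest for which a pinned map could exist. Indeed, suppose that $|I|\leq d+1$. Affinely independent centroids are equidistant from some point $z$, and the vector $v=(x_i-z)_{i\in I}$ is orthogonal to every normal. One of $\pm v$ shows that the map is not pinned. Such maps are dense and the set of pinned maps is open, so this set is empty.

We can now state the main result.

\begin{theorem}\label{main}
Let $d\geq2$ and assume (H), for instance let $(I,\Lambda)$ be as in Lemma \ref{grids}. Let $f$ be any continuous density. The set $U$ of locked maps is open, depends on $f$ only through $\{f>0\}$, and contains maps with all their centroids in any prescribed ball on which $f>0$. Moreover:
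\begin{enumerate}
\item Almost surely, every point of $U$ is the limit of a sequence of local minima of $V_n$.
\item Almost surely, for every non-empty open set $O\subset U$, the number of classifications which are locally optimal in $O$ lies between two positive multiples of $n^{d|I|}$ for large $n$.
\item There are a closed ball $K\subset U\cap D_I$ containing no critical point of $V$, and constants $0<\theta<\theta'$, such that almost surely, for large $n$, $K$ contains a $(\theta\log n/n)$-minimum and no $(\theta'\log n/n)$-minimum.
\end{enumerate}
In particular, the consistency statement of Theorem \ref{upper} fails for all sequences $r_n\leq\theta\log n/n$.
\end{theorem}

\paragraph{Proof}
The properties of $U$ come from Lemma \ref{local} and Theorem \ref{locked}. Statements 1 and 2 follow from (\ref{total}) and from Theorem \ref{lower}, applied to a countable base of $U$. Statement 3 follows from Theorems \ref{upper} and \ref{lower} once we find a point of $U\cap D_I$ which is not critical.

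Let $G$ be an open ball whose closure lies in $(0,1)^d\cap\{f>0\}$. For small $\varepsilon$, all the maps $x(z,\varepsilon,\Theta)=(z+\varepsilon\Theta y_i)_{i\in I}$ with $z\in G$ are locked. For almost every $\Theta$, with respect to the Haar probability measure, they all belong to $D_I$. If these maps were all critical, the function $z\mapsto\int V(x(z,\varepsilon,\Theta))\,d\Theta$ would be constant on $G$.

Fix $\omega\neq z$ and let $\varepsilon\to0$. For almost every $\Theta$, the winner of $\omega$ is eventually the unique unit $i$ which maximizes $\ip{\Theta y_i}{\omega-z}$. The law of this unit depends neither on $\omega$ nor on $z$. Let $\bar s\geq1$ be the mean of $s_i$ under this law. By dominated convergence,
\[
\int V(x(z,\varepsilon,\Theta))\,d\Theta\longrightarrow\frac{\bar s}2\int\|z-\omega\|^2\,dP(\omega).
\]
The limit is strictly convex in $z$, so it is not constant on $G$, a contradiction. $\blacksquare$

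\subsection{Example of a string with three centroids}\label{example}

We turn to the example of \cite{Ryn}: $d=1$, $f=1$, $I=\{1,2,3\}$, $\Lambda(\pm1)=1$ and $\Lambda(\pm2)=0$. Let $X=\{0<x_1<x_2<x_3<1\}$. We use as coordinates $x_2$ and the two borders $b_1=(x_1+x_2)/2$ and $b_2=(x_2+x_3)/2$. The cells do not depend on the first coordinate, so the local minima will fill a surface instead of an open set.

\subsubsection{The limit surface}

On $X$ the components of the mean field are
\[
h^1=b_2\Big(x_1-\frac{b_2}2\Big),\qquad h^2=x_2-\frac12,\qquad h^3=(1-b_1)\Big(x_3-\frac{1+b_1}2\Big).
\]
Put $\zeta=b_2-b_1$ and $\xi=(b_1+b_2-1)/2$. For given $b=(b_1,b_2)$ with $b_1\leq b_2$, the equation $h^2=h^1+h^3$ has a unique solution $x(b)$, given by $x_2=\frac12+\xi\frac{2-\zeta}{2+\zeta}$. At this point
\begin{equation}\label{signs}
x_1-\frac{b_2}2=\frac{1-5\zeta}4+\xi\,\frac{2+5\zeta}{2(2+\zeta)},\qquad
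\frac{1+b_1}2-x_3=\frac{1-5\zeta}4-\xi\,\frac{2+5\zeta}{2(2+\zeta)}.
\end{equation}
For $\zeta>0$, both quantities are positive exactly on
\[
\mathcal R=\Big\{b:\ 0<\zeta<\frac15,\ \ |\xi|<\frac{(1-5\zeta)(2+\zeta)}{2(2+5\zeta)}\Big\}.
\]
On $\mathcal R$ we have $|\xi|<(1-5\zeta)/2$, so that $0<b_1<b_2<1$, and $|x_2-\frac{b_1+b_2}2|=\frac{2\zeta|\xi|}{2+\zeta}<\frac\zeta2$. With (\ref{signs}), this shows that $x(b)\in X$ and $h^1>0>h^3$ at $x(b)$. The area of $\mathcal R$ is
\[
\kappa=\int_0^{1/5}\frac{(1-5\zeta)(2+\zeta)}{2+5\zeta}\,d\zeta=\frac{48\log\frac32-15}{50}=0.0892\ldots
\]

\subsubsection{The number of local minima}

\begin{proposition}
Almost surely, $V_n$ has $(\kappa+o(1))n^2$ local minima in $X$, all but $o(n^2)$ of them have an observation on each border, and every $x(b)$ with $b\in\mathcal R$ is a limit of local minima.
\end{proposition}

\paragraph{Proof}
Order the sample as $0=\omega_{(0)}<\omega_{(1)}<\dots<\omega_{(n)}<\omega_{(n+1)}=1$. For $0\leq k\leq l\leq n$ let
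\[
\Pi_{kl}=\{x\in X:\ \omega_{(k)}\leq b_1\leq\omega_{(k+1)},\ \ \omega_{(l)}\leq b_2\leq\omega_{(l+1)}\}.
\]
This set is convex. In its interior $V_n$ is a convex quadratic function $Q_{kl}$, and $\Vl(x)=\min\{Q_{kl}(x):x\in\Pi_{kl}\}$. The gradient of $Q_{kl}$ in $(x_1,x_2,x_3)$ has components
\[
H^1=\frac1n\sum_{u=1}^{l}(x_1-\omega_{(u)}),\quad H^2=\frac1n\sum_{u=1}^n(x_2-\omega_{(u)}),\quad H^3=\frac1n\sum_{u=k+1}^{n}(x_3-\omega_{(u)}).
\]
In the coordinates $(b_1,b_2,x_2)$, the partial derivatives are $2H^1$, $2H^3$ and $H^2-H^1-H^3$. By the Glivenko--Cantelli theorem, $\max_u|\omega_{(u)}-u/n|\to0$. So $H-h\to0$, uniformly in $k,l$ and $x\in\Pi_{kl}$. Finally, $q_2-q_1=\frac12(x_3-\omega)^2$ and $q_2-q_3=\frac12(x_1-\omega)^2$, so on both borders the middle unit is strictly more expensive.

\emph{Upper bound.} Let $x\in X$ be a local minimum, and choose $(k,l)$ with $x\in\Pi_{kl}$ and $\Vl(x)=Q_{kl}(x)$. Then $x$ minimizes $Q_{kl}$ on $\Pi_{kl}$ locally, hence globally. We have $b_1<\omega_{(k+1)}$, since otherwise $x\in\Pi_{k+1,l}$ and $Q_{k+1,l}(x)<Q_{kl}(x)$. Similarly $b_2>\omega_{(l)}$. Therefore
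\begin{equation}\label{kkt}
H^2=H^1+H^3,\qquad H^1\geq0\geq H^3.
\end{equation}
The equality excludes $l=0$ and $k=n$, which would give $x_2=x_3$ or $x_1=x_2$. So $Q_{kl}$ is strictly convex, and $(k,l)$ determines $x$.

Pass to the limit in (\ref{kkt}) and use (\ref{signs}). The borders of the local minima can only accumulate in the compact set $\bar{\mathcal R}\cup\{(0,0),(1,1)\}$, whose area is $\kappa$. The same is true of the points $(k/n,l/n)$. So there are at most $(\kappa+o(1))n^2$ local minima.

\emph{Lower bound.} Let $E\subset\mathcal R$ be a finite union of closed rectangles. There are $(\lambda(E)+o(1))n^2$ pairs $b=(\omega_{(k)},\omega_{(l+1)})$ in $E$. For each of them, define $x$ by these borders and by the linear equation $H^2=H^1+H^3$. Then $x-x(b)\to0$ uniformly. For large $n$ we thus have $x\in X$ and $H^1>0>H^3$, so $x$ minimizes $Q_{kl}$ on $\Pi_{kl}$. Any other piece $\Pi_{k'l'}$ containing $x$ gives $\omega_{(k)}$ or $\omega_{(l+1)}$ to the middle unit, so $Q_{k'l'}(x)>Q_{kl}(x)$. Hence $x$ is a local minimum. Letting $E$ increase to $\mathcal R$ proves the three statements. $\blacksquare$

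\medskip
The increasing strings induce $(\frac12+o(1))n^2$ classifications, so the proportion of locally optimal ones tends to $2\kappa\approx17.8\%$. All the symmetric strings $(\frac12-\zeta,\frac12,\frac12+\zeta)$ with $0<\zeta<\frac15$ are limits of local minima. The equilibrium of the SOM algorithm, $(0.3,0.5,0.7)$, is the corner $\zeta=\frac15$ of the surface. By (\ref{grad}), the symmetric critical point of $V$ solves $\frac18(1+\zeta)(1-5\zeta)=\frac9{16}\zeta^2$. It is the interior point $\zeta=(3\sqrt6-4)/19\approx0.176$. The equilibrium and the critical point, which differ by the computation of \cite{Ryn}, thus belong to one continuum of limits of local minima.

\section{Conclusion}

The consistency of the minimization of the distortion has a local version, with critical points as limits, down to radii of order $\log n/n$. For the usual strings and grids in dimension at least two, no continuous density allows a smaller order. Below this scale, a fixed proportion of all the classifications are locally optimal, and the local minima fill an open set which does not depend on the positive density. This also quantifies the remark of \cite{Ryn} that local differentiability does not explain the Kohonen algorithm. The equilibria of the algorithm approach the zeros of $h$, whereas the jumps can hold a local minimum in place whatever the value of $h$.

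Our constants are not optimized, and we have not determined the exact constant in front of $\log n/n$. The locked maps that we construct are not organized. Around a critical point of $V$, the same threshold holds under the rank condition of Proposition \ref{critical}. When $|I|\leq d+1$ no map is pinned, and this case remains open. The example suggests that the local minima then fill a set of lower dimension.

\begin{thebibliography}{99}
\bibitem{Auer} P. Auer, M. Herbster and M. K. Warmuth, Exponentially many local minima for single neurons, \emph{Advances in Neural Information Processing Systems} 8 (1996).
\bibitem{Cottrell} M. Cottrell, J.-C. Fort and G. Pag\`es, Theoretical aspects of the SOM algorithm, \emph{Neurocomputing} 21 (1998), 119--138; arXiv:0704.1696.
\bibitem{Erdos} P. Erd\H{o}s and A. R\'enyi, On a new law of large numbers, \emph{J. Analyse Math.} 23 (1970), 103--111.
\bibitem{Erwin} E. Erwin, K. Obermayer and K. Schulten, Self-organizing maps: ordering, convergence properties and energy functions, \emph{Biol. Cybern.} 67 (1992), 47--55.
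\bibitem{Fort} J.-C. Fort and G. Pag\`es, On the a.s.\ convergence of the Kohonen algorithm with a general neighborhood function, \emph{Ann. Appl. Probab.} 5 (1995), 1177--1216.
\bibitem{Inaba} M. Inaba, N. Katoh and H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering, \emph{Proc. 10th Symposium on Computational Geometry} (1994), 332--339.
\bibitem{Jin} C. Jin, L. T. Liu, R. Ge and M. I. Jordan, On the local minima of the empirical risk, arXiv:1803.09357 (2018).
\bibitem{McDiarmid} C. McDiarmid, On the method of bounded differences, \emph{Surveys in Combinatorics}, Cambridge University Press (1989), 148--188.
\bibitem{Mei} S. Mei, Y. Bai and A. Montanari, The landscape of empirical risk for nonconvex losses, \emph{Ann. Statist.} 46 (2018), 2747--2774.
\bibitem{Pollack} R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, \emph{C. R. Acad. Sci. Paris S\'er. I} 316 (1993), 573--577.
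\bibitem{Roth} B. Roth and W. Whiteley, Tensegrity frameworks, \emph{Trans. Amer. Math. Soc.} 265 (1981), 419--446.
\bibitem{Ryn} J. Rynkiewicz, Self Organizing Map algorithm and distortion measure, \emph{Neural Networks} 19 (2006), 830--837; arXiv:0802.3150.
\bibitem{Wang} P. Wang, M. D\'iaz and L. Jiang, Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization, arXiv:2611.01384 (2026).
\end{thebibliography}

\end{document}
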